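\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\K}{\mathbf{K}\,}
\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\md}{\mathsf{mod}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\inc}{\mathsf{incorporate}^{\TT}}
\newcommand{\upd}{\oplus^{\TT}}
\newcommand{\an}[1]{\langle #1\rangle}

\title{A Short Proof of the Conditional Agreement\\
between Hybrid Updates and MKNF Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

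\begin{document}
\maketitle

\begin{abstract}
Slota and Leite defined a semantics for updating the ABox of a hybrid knowledge
base whose TBox and finite ground program stay fixed. Their main result says
that this semantics and the static MKNF semantics agree on a candidate model,
provided that updating any set of the rule heads derived in that model amounts
to adding the ontology to it. The original proof goes through the continuity of
two operators, a fixed point theory of MKNF models and two inductions.

We give a short proof that needs none of these. It works for every ground
program, finite or not. We also show that the continuity statement used in the
original proof is false, and that for finite ground programs the iteration it
was meant to justify still converges, in finitely many steps.
\end{abstract}

\section{Introduction}

In this paper we revisit the update semantics that Slota and Leite \cite{SL}
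gave to hybrid knowledge bases, and prove its main property directly from the
definitions.

A hybrid knowledge base pairs an ontology with nonmonotonic rules. Motik and
Rosati \cite{MR} interpret such a pair in Lifschitz's logic MKNF \cite{Lif}.
To let the ABox change, Slota and Leite combine the stable model construction
\cite{GL} with Winslett's minimal change update \cite{Win}. They fire the rules
of a reduct, update the derived atoms by the new ABoxes, and take the least
fixed point of this operation.

None of their own results carries the heading ``theorem''. We take the main one
to be \cite[Prop.~4.3]{SL}, which has the longest proof and draws on all four
of their appendices. It concerns a finite ground program and a candidate model
$M$. If updating each set of rule heads derived in $M$ has the same effect as
adding the ontology to it, then $M$ is an MKNF model exactly when it is a model
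of the update.

The proof in \cite{SL} has three stages. First, a static and a dynamic
consequence operator are argued to be continuous, by restricting interpretations
to finite signatures. Second, MKNF models are expressed as limits of iterations,
for definite programs and then, through the reduct, for arbitrary ones. Third,
the two sequences of iterates are compared by induction, once for each
implication.

We do not construct either model. We check instead that both semantics put the
same question to $M$:
\begin{quote}
Is $M$ the only set $N\supseteq M$ with $N\subseteq F(N)$?
\end{quote}
Here $F$ is the dynamic operator of the reduct. The question involves only
supersets of $M$. These fire only rules that $M$ fires, so the hypothesis
applies to each of them. Both implications follow at once. Specifically, we
\begin{itemize}
\item prove \cite[Prop.~4.3]{SL} under its original hypothesis on $M$, for all
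ground programs (Theorem~\ref{thm:main});
\item refute the other central claim, the continuity of the dynamic operator
\cite[Prop.~3.2]{SL} (Example~\ref{ex:cont});
\item recover what continuity was used for: the fixed point exists for ground
definite programs, and iteration reaches it when the program is also finite
(Propositions~\ref{prop:mono} and~\ref{prop:iter});
\item reprove the other six numbered properties of \cite[Sect.~4]{SL}, again for
ground programs (Proposition~\ref{prop:rest}).
\end{itemize}

The tools are classical. Lemma~\ref{lem:kt} is the Knaster--Tarski theorem
\cite{Tar}. Lemma~\ref{lem:static} is an MKNF form of van Emden and Kowalski's
description of models as sets closed under a consequence operator \cite{vEK},
and one direction of it appears for definite programs in the proof of
\cite[Prop.~C.9]{SL}. Testing a candidate only against structures comparable
with it is built into MKNF, and also into equilibrium logic \cite{Pea}. For the
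static semantics, finite iterations over modal atoms and lattice-theoretic
treatments are well established \cite{KAH,LY}.

Slota, Leite and Swift later studied a different update semantics, based on
splitting \cite{SLS11}. The closest later works we know of are Slota's thesis
\cite{Slo} and the journal article \cite{SLS15}. As we recall them, they treat
static rules with more general update operators and rely on monotonicity, so we
claim no novelty for using monotonicity in place of continuity. We could not
consult these two texts, and our comparison of proofs is therefore with
\cite{SL}. Our contribution is the direct argument above, which also removes the
second and third stages of that proof.

Section~\ref{sec:prelim} fixes the notation, Sect.~\ref{sec:op} treats the
operator, Sect.~\ref{sec:prop} states the main theorem and the other properties,
and Sect.~\ref{sec:concl} concludes. The appendices hold the proofs. The main
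theorem needs only Lemma~\ref{lem:kt}, Lemma~\ref{lem:static} and the first two
proofs of Appendix~\ref{app:op}. No result of \cite{SL} is assumed.

\section{Preliminaries}\label{sec:prelim}

We recall the definitions of \cite{SL}, specialised to the formulas that occur
in ground programs and ontologies.

\subsection{MKNF}

Fix a function-free first-order language and an infinite Herbrand universe. An
\emph{interpretation} is identified with the set of ground atoms true in it. We
write $\II$ for the set of all interpretations, and $\md(S)$ for the set of
those that satisfy a first-order sentence or theory $S$. An \emph{MKNF
interpretation} is a non-empty subset of $\II$.

For $N,M\subseteq\II$ and a first-order sentence $\phi$, the \emph{modal atoms}
$\K\phi$ and $\Not\phi$ are evaluated by
\[
\an{N,M}\models\K\phi \iff N\subseteq\md(\phi),
\qquad
\an{N,M}\models\Not\phi \iff M\not\subseteq\md(\phi).
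\]
Boolean combinations and sets of formulas are evaluated as usual. The
structures $\an{I,N,M}$ of \cite{SL} have a further component $I\in\II$. We omit
it because it does not affect the truth of these formulas. We abbreviate
$\an{N,N}\models\psi$ to $N\models\psi$. When $N$ is empty we use this only for
$\mathbf K$-atoms, which are then true, as in \cite{SL}.

\subsection{Description Logics}

An \emph{ontology} $\OO=\TT\cup\AB$ consists of a TBox $\TT$ and an ABox $\AB$.
All we use is that both are sets of first-order sentences.

\subsection{Hybrid MKNF Knowledge Bases}

A \emph{ground rule} $r$ is an implication, written with its conclusion first,
\[
\K p \;\subset\; \K q_1\land\dots\land\K q_k\land\Not s_1\land\dots\land\Not s_l ,
\]
where $p$, $q_i$ and $s_j$ are ground atoms. Put $H^*(r)=p$. Let $B^+(r)$ and
$B^-(r)$ be the sets of $\mathbf K$-atoms and $\mathbf{not}$-atoms in the body,
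and let $B(r)$ be their union. The rule is \emph{definite} if $l=0$ and a
\emph{fact} if $k=l=0$. A \emph{ground program} is a set of ground rules, and it
is definite if all of them are. The \emph{reduct} of a ground program $\PP$ by an
MKNF interpretation $M$ is the definite program
\[
\PP^M=\{\,\K H^*(r)\subset\textstyle\bigwedge B^+(r) \mid r\in\PP,\ M\models B^-(r)\,\}.
\]
For a ground definite program $\QQ$ and $N\subseteq\II$, let
\[
\con_\QQ(N)=\{\,H^*(r)\mid r\in\QQ,\ N\models B(r)\,\}.
\]
A $\mathbf K$-atom true in a set is true in its subsets, so
\begin{equation}\label{eq:con}
M\subseteq N \implies \con_\QQ(N)\subseteq\con_\QQ(M).
\end{equation}

\begin{definition}[MKNF model]\label{def:mknf}
For an ontology $\OO$ and a ground program $\PP$, let $\KB=\an{\OO,\PP}$ and
$\pi(\KB)=\{\K\phi\mid\phi\in\OO\}\cup\PP$. An MKNF interpretation $M$ is an
\emph{MKNF model} of $\KB$ if $\an{M,M}\models\pi(\KB)$ and
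$\an{N,M}\not\models\pi(\KB)$ for every $N\supsetneq M$.
\end{definition}

\subsection{Classical Updates}

Write $J<_I J'$ if $I\mathbin\triangle J\subsetneq I\mathbin\triangle J'$, where
$\triangle$ is symmetric difference.

\begin{definition}[Minimal change update]\label{def:upd}
For a TBox $\TT$, an ABox $\AB$ and $N\subseteq\II$, the set $\inc(\AB,N)$
consists of the interpretations that are $<_I$-minimal in $\md(\TT\cup\AB)$ for
some $I\in N$. If $\AB$ is a finite sequence of ABoxes, these maps are applied
one after another, in order. For a first-order theory $S$,
\[
\md(S\upd\AB)=\inc(\AB,\md(\TT\cup S)).
\]
\end{definition}

Enlarging $S$ can only shrink $\md(\TT\cup S)$, and $\inc(\AB,\cdot)$ preserves
inclusions. Hence
\begin{equation}\label{eq:upd}
S\subseteq S' \implies \md(S'\upd\AB)\subseteq\md(S\upd\AB).
\end{equation}
Also $I<_I J$ for every $J\neq I$. So for a single ABox $\AB$,
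\begin{equation}\label{eq:id}
N\subseteq\md(\TT\cup\AB) \implies \inc(\AB,N)=N.
\end{equation}

\section{Hybrid Update Operator}\label{sec:op}

In this section $\TT$ is a TBox and $\AB$ a finite sequence of ABoxes. The
definitions are those of \cite[Sect.~3]{SL}, except that programs may be
infinite.

\begin{definition}[Updating consequence operator]
For a ground definite program $\QQ$ and $N\subseteq\II$, put
\[
T_{\QQ\upd\AB}(N)=\md(\con_\QQ(N)\upd\AB).
\]
\end{definition}

Slota and Leite order the subsets of $\II$ by $\supseteq$. Their \emph{least}
fixed point is thus the \emph{largest} one under inclusion, and we use the
latter term.

\begin{proposition}[Monotonicity]\label{prop:mono}
For every ground definite program $\QQ$, the operator $T_{\QQ\upd\AB}$ preserves
inclusions and has a largest fixed point.
\end{proposition}
\begin{proof}See Appendix~\ref{app:op}.\end{proof}

\begin{definition}[Minimal change dynamic stable model]
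Let $\PP$ be a ground program. An MKNF interpretation $M$ is a \emph{minimal
change dynamic stable model} of $\PP\upd\AB$, or \emph{dynamic stable model} for
short, if it is the largest fixed point of $T_{\PP^M\upd\AB}$.
\end{definition}

In \cite[Prop.~3.2]{SL} the operator of every finite ground definite program is
claimed to be continuous on $(2^\II,\supseteq)$. In particular it would commute
with intersections of decreasing chains. This fails for a single rule.

\begin{example}[Failure of continuity]\label{ex:cont}
Take a unary predicate $R$ and distinct elements $a,b,c_0,c_1,\dots$ of the
universe. Let $\QQ=\{\K R(b)\subset\K R(a)\}$ and
$F=T_{\QQ\oplus^\emptyset\emptyset}$. By \eqref{eq:id}, $F(N)=\md(R(b))$ if
$N\models\K R(a)$, and $F(N)=\II$ otherwise. Consider the interpretations
$J=\{R(a)\}$ and $I_i=\{R(c_i)\}$, and the decreasing chain
\[
M_n=\{J\}\cup\{I_i\mid i\ge n\}\qquad(n\ge0).
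\]
No $M_n$ satisfies $\K R(a)$, but their intersection $\{J\}$ does. Therefore
\[
\bigcap_n F(M_n)=\II\;\neq\;\md(R(b))=F\Bigl(\bigcap_n M_n\Bigr).
\]
\end{example}

The error lies in \cite[Lemma~C.5]{SL}, according to which restriction to a
smaller signature commutes with directed intersections. Restricted to $R$ and
$a$, every $M_n$ becomes $\{J,\emptyset\}$, while the intersection becomes
$\{J\}$. The same chain refutes the continuity of the static operator
\cite[Prop.~C.7]{SL}.

Continuity served in \cite{SL} to show that the fixed point exists and is the
limit of an iteration. The first fact is in Proposition~\ref{prop:mono}. The
second holds in a stronger form, although our main theorem does not need it.

\begin{proposition}[Finite convergence]\label{prop:iter}
Let $\QQ$ be a finite ground definite program with $k$ distinct heads, and let
$F=T_{\QQ\upd\AB}$. The largest fixed point of $F$ is
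$F^{k+1}(\II)=\bigcap_{n\ge0}F^n(\II)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:op}.\end{proof}

\section{Properties and Relations}\label{sec:prop}

We now state the main theorem. For finite $\PP$ it is exactly
\cite[Prop.~4.3]{SL}.

\begin{theorem}[Relation to Hybrid MKNF]\label{thm:main}
Let $\PP$ be a ground program, $\OO=\TT\cup\AB$ an ontology with TBox $\TT$ and
ABox $\AB$, and $M$ an MKNF interpretation. Suppose that
\begin{equation}\label{eq:hyp}
\md(S\upd\AB)=\md(S\cup\OO)
\quad\text{for all } S\subseteq\{\,H^*(r)\mid r\in\PP,\ M\models B(r)\,\}.
\end{equation}
Then $M$ is an MKNF model of $\an{\OO,\PP}$ if and only if it is a dynamic
stable model of $\PP\upd\AB$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:op}.\end{proof}

The proper subsets in \eqref{eq:hyp} account for the proper supersets of $M$,
and they cannot be left out.

\begin{example}\label{ex:subsets}
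Let $p$ and $q$ be distinct ground atoms, $\TT=\emptyset$,
$\AB=\{\lnot p\lor q\}$ and $\PP=\{\K p,\ \K q\subset\K q\}$. Then
$M=\md(\{p,q\})$ is an MKNF model of $\an{\AB,\PP}$, and the equation in
\eqref{eq:hyp} holds for the full set $S=\{p,q\}$. Updating $\{p\}$, however,
gives $N=\md(p\leftrightarrow q)$. Since $\con_\PP(N)=\{p\}$, the set
$N\supsetneq M$ is a fixed point of $T_{\PP\upd\AB}$. So $M$ is not a dynamic
stable model.
\end{example}

The remaining numbered results of \cite[Sect.~4]{SL} can be read off from the
operator.

\begin{proposition}[Further properties]\label{prop:rest}
Let $\PP$ be a ground program, $\TT$ a TBox, $\AB$ a finite sequence of ABoxes
and $M$ an MKNF interpretation.
\begin{enumerate}
\item \emph{Primacy of new information.} If $\AB$ is a single ABox and $M$ is a
dynamic stable model of $\PP\upd\AB$, then $M\subseteq\md(\AB)$.
\item \emph{Syntax independence.} Replacing $\TT$, or an ABox in $\AB$, by one
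with the same models leaves the dynamic stable models unchanged.
\item \emph{Stable models.} $M$ is a dynamic stable model of
$\PP\oplus^\emptyset\emptyset$ if and only if $M=\md(X)$ for a stable model $X$
of $\PP$, read as a normal logic program.
\item \emph{Minimal change.} If $\PP$ consists of facts, then $M$ is a dynamic
stable model of $\PP\upd\AB$ if and only if
$M=\md(\{p\mid\K p\in\PP\}\upd\AB)$.
\item \emph{Empty updates.} Inserting an empty ABox anywhere in $\AB$ leaves the
dynamic stable models unchanged.
\item \emph{Empty program.} If $\AB$ is a single ABox, then $M$ is a dynamic
stable model of $\emptyset\upd\AB$ if and only if $M=\md(\TT\cup\AB)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:op}.\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

For ground programs, and under condition \eqref{eq:hyp}, the static and the
dynamic semantics are the same maximality test on the supersets of a candidate
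model. The definitions of \cite{SL} and its Propositions~4.1--4.3,
Corollary~4.4 and Propositions~4.5--4.7 are therefore unaffected by the failure
of continuity.

The proof of Theorem~\ref{thm:main} uses Winslett's operator only through
\eqref{eq:upd}, so it applies to any update operator with that property. We have
not looked for the weakest condition that can replace \eqref{eq:hyp}.
Example~\ref{ex:subsets} rules out the most obvious weakening.

\begin{thebibliography}{99}
\bibitem{vEK} M.~H. van Emden and R.~A. Kowalski. The semantics of predicate
logic as a programming language. \emph{Journal of the ACM} 23(4):733--742, 1976.

\bibitem{GL} M.~Gelfond and V.~Lifschitz. The stable model semantics for logic
programming. In \emph{Proc.\ ICLP/SLP}, 1070--1080, 1988.

\bibitem{KAH} M.~Knorr, J.~J. Alferes and P.~Hitzler. Local closed world
reasoning with description logics under the well-founded semantics.
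\emph{Artificial Intelligence} 175(9--10):1528--1554, 2011.

\bibitem{Lif} V.~Lifschitz. Nonmonotonic databases and epistemic queries. In
\emph{Proc.\ IJCAI}, 381--386, 1991.

\bibitem{LY} F.~Liu and J.-H. You. Alternating fixpoint operator for hybrid MKNF
knowledge bases as an approximator of AFT. arXiv:2105.11071, 2021.

\bibitem{MR} B.~Motik and R.~Rosati. A faithful integration of description
logics with logic programming. In \emph{Proc.\ IJCAI}, 477--482, 2007.

\bibitem{Pea} D.~Pearce. A new logical characterisation of stable models and
answer sets. In \emph{Non-Monotonic Extensions of Logic Programming},
LNCS 1216, 57--70, 1997.

\bibitem{Slo} M.~Slota. \emph{Updates of Hybrid Knowledge Bases}. PhD thesis,
Universidade Nova de Lisboa, 2012.

\bibitem{SL} M.~Slota and J.~Leite. Towards closed world reasoning in dynamic
open worlds. \emph{Theory and Practice of Logic Programming} 10(4--6):547--564,
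2010. Numbered references are to the extended version, arXiv:1004.4342.

\bibitem{SLS11} M.~Slota, J.~Leite and T.~Swift. Splitting and updating hybrid
knowledge bases. \emph{Theory and Practice of Logic Programming} 11(4--5), 2011.
Extended version: arXiv:1105.0288.

\bibitem{SLS15} M.~Slota, J.~Leite and T.~Swift. On updates of hybrid knowledge
bases composed of ontologies and rules. \emph{Artificial Intelligence}
229:33--104, 2015.

\bibitem{Tar} A.~Tarski. A lattice-theoretical fixpoint theorem and its
applications. \emph{Pacific Journal of Mathematics} 5(2):285--309, 1955.

\bibitem{Win} M.~Winslett. \emph{Updating Logical Databases}. Cambridge
University Press, 1990.
\end{thebibliography}

\appendix

\section{Knaster--Tarski Fixed Point Theorem}

\begin{lemma}\label{lem:kt}
Let $F\colon2^\II\to2^\II$ preserve inclusions. Then $F$ has a largest fixed
point. A set $M$ is this fixed point if and only if $M$ is the only
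$N\supseteq M$ with $N\subseteq F(N)$.
\end{lemma}
\begin{proof}
Let $\mathcal C=\{N\mid N\subseteq F(N)\}$ and $U=\bigcup\mathcal C$. Each
$N\in\mathcal C$ satisfies $N\subseteq F(N)\subseteq F(U)$, so
$U\subseteq F(U)$. Applying $F$ gives $F(U)\in\mathcal C$, so $F(U)=U$. All
fixed points belong to $\mathcal C$, so $U$ is the largest one. As the largest
member of $\mathcal C$, it is also the only maximal member. The stated condition
says precisely that $M$ is a maximal member of $\mathcal C$.
\end{proof}

\section{Properties of Hybrid Knowledge Bases}

\begin{lemma}\label{lem:static}
Let $\KB=\an{\OO,\PP}$ with $\PP$ ground, let $M$ be an MKNF interpretation and
let $N\subseteq\II$. Then
\[
\an{N,M}\models\pi(\KB)\iff N\subseteq\md(\con_{\PP^M}(N)\cup\OO).
\]
\end{lemma}
\begin{proof}
The formulas $\K\phi$ with $\phi\in\OO$ all hold in $\an{N,M}$ exactly when
$N\subseteq\md(\OO)$. The body of a rule $r$ holds there exactly when
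$M\models B^-(r)$ and $N\models B^+(r)$. The atoms $H^*(r)$ of these rules form
the set $\con_{\PP^M}(N)$. So all rules hold exactly when
$N\subseteq\md(\con_{\PP^M}(N))$.
\end{proof}

\section{Properties of the Hybrid Update Operator}\label{app:op}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
The operator is the composition of two maps that reverse inclusions, by
\eqref{eq:con} and \eqref{eq:upd}. So it preserves inclusions, and
Lemma~\ref{lem:kt} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\KB=\an{\OO,\PP}$, $F=T_{\PP^M\upd\AB}$ and $\con=\con_{\PP^M}$. Let
$N\supseteq M$. By \eqref{eq:con},
\[
\con(N)\subseteq\con(M)=\{\,H^*(r)\mid r\in\PP,\ M\models B(r)\,\},
\]
so \eqref{eq:hyp} gives $F(N)=\md(\con(N)\cup\OO)$. Lemma~\ref{lem:static} now
reads
\[
\an{N,M}\models\pi(\KB)\iff N\subseteq F(N).
\]
By Definition~\ref{def:mknf}, $M$ is an MKNF model of $\KB$ exactly when it is
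the only $N\supseteq M$ that satisfies the left side. By
Proposition~\ref{prop:mono} and Lemma~\ref{lem:kt}, $M$ is a dynamic stable
model exactly when it is the only $N\supseteq M$ that satisfies the right side.
\end{proof}

This completes the proof of the main theorem. The next two proofs concern the
supplementary statements.

\begin{proof}[Proof of Proposition~\ref{prop:iter}]
Put $N_n=F^n(\II)$. Since $F$ preserves inclusions, the $N_n$ decrease and all
contain the largest fixed point $U$. By \eqref{eq:con}, the sets
$\con_\QQ(N_n)$ increase. They have at most $k$ elements, so
$\con_\QQ(N_i)=\con_\QQ(N_{i+1})$ for some $i\le k$. Then $N_{i+1}=N_{i+2}$, so
$N_{i+1}$ is a fixed point that contains $U$. Hence $N_n=U$ for all $n>i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rest}]\leavevmode
\begin{enumerate}
\item Every value of the operator is a subset of $\md(\TT\cup\AB)$, and $M$ is
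such a value.

\item Definition~\ref{def:upd} refers to the TBox and the ABoxes only through
their models, so the operators do not change.

\item For a set $X$ of ground atoms, $\md(X)=\{I\mid X\subseteq I\}$. Thus
$\md(X)\models\K p$ exactly when $p\in X$, and
$\md(X')\subseteq\md(X)$ exactly when $X\subseteq X'$. Let $\QQ$ be ground and
definite. By \eqref{eq:id},
$T_{\QQ\oplus^\emptyset\emptyset}(N)=\md(\con_\QQ(N))$. So its fixed points are
the sets $\md(X)$ with $X=\con_\QQ(\md(X))$, that is, with $X$ a fixed point of
the usual immediate consequence operator of $\QQ$. The least such $X$ is the
least model of $\QQ$, and it gives the largest fixed point. It remains to note
that $\PP^{\md(X)}$ is the Gelfond--Lifschitz reduct of $\PP$ by $X$, and that
$X$ is stable, by definition, when it is the least model of this reduct.

\item Here $\PP^M=\PP$, and the operator is constant with value
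$\md(\{p\mid\K p\in\PP\}\upd\AB)$. This value is its only fixed point.

\item The starting set $\md(\TT\cup S)$ of an update, and the result of each of
its steps, are subsets of $\md(\TT)$. By \eqref{eq:id}, incorporating the empty
ABox leaves such sets unchanged. So the operators do not change.

\item By item 4, it suffices to show $\inc(\AB,\md(\TT))=\md(\TT\cup\AB)$. The
inclusion $\subseteq$ holds by definition. The inclusion $\supseteq$ follows
from \eqref{eq:id} applied to the subset $\md(\TT\cup\AB)$ of $\md(\TT)$.
\qedhere
\end{enumerate}
\end{proof}

\end{document}
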